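# A NECESSARY AND SUFFICIENT CONDITION FOR WISHART APPROXIMATION OF THE SAMPLE COVARIANCE MATRIX IN OPERATOR NORM AT SMALL ASPECT RATIO

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $S_n$ be the sample covariance matrix formed from the $p\times n$ corner of an iid array with mean zero and variance one, where $p/n\to y>0$. We show that Wishart matrices $S_n^*$ with $\|S_n-S_n^*\|\to0$ almost surely exist for all sufficiently small $y$ if and only if the entries have a finite fourth moment and positive lower information dimension. Under the fourth moment condition alone, the error can be made at most $Ce^{-c/y}$ for $y\le1$. This form is optimal, as $y\to0$, for discrete entries of finite entropy. For every nonnormal law the approximation fails when $y$ is large.

Keywords: Sample covariance matrix, Wishart distribution, strong approximation, fourth moment, information dimension.

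## 1. INTRODUCTION

Many procedures of multivariate analysis are calibrated by the Wishart distribution and then applied to data that are not normal. Let $W_n$ be the $p\times n$ corner of an array of iid real variables $w_{ij}$ with mean zero and variance one. Put $S_n=W_nW_n^T/n$ and let $p/n\to y>0$. A *Wishart matrix* $S_n^*$ will mean a matrix with the law that $S_n$ has for normal entries.

Geman (1980) proved, under a growth condition on all moments, that the largest eigenvalue of $S_n$ has the Wishart limit $(1+\sqrt y)^2$. Yin, Bai and Krishnaiah (1984) reduced the condition to $Ew_{11}^4<\infty$, and Bai, Silverstein and Yin (1988) showed this to be necessary. Many other features of the spectrum have since been shown to agree with normal theory; see Bai and Yin (1993), Pillai and Yin (2014), and Brailovskaya and van Handel (2024).

For the law of the whole matrix, Bubeck and Ganguly (2018) obtained a normal approximation of the off-diagonal part when the entries are log-concave and $n\gg p^3$ up to logarithms. For proportional dimensions, Semerjian (2024) conjectured that optimal denoising of $S_n$ does not depend on the entry law. Barbier, Camilli, Ko and Okajima (2025) disproved this for discrete laws at low noise, and gave evidence for a phase transition.

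We ask whether $S_n$ itself equals a Wishart matrix plus an error of vanishing operator norm. The results above give no such coupling when $y>0$. It would transfer from normal theory the limit of every statistic that is uniformly Lipschitz in operator norm, including sparse eigenvalues and values of trace-normalized semidefinite programs. Let $H$ denote Shannon entropy, and let

$$d=\liminf_{R\to\infty}\frac{H(\lfloor Rw_{11}\rfloor)}{\log R}$$

be the lower information dimension of Rényi (1959). We prove that an almost sure approximation exists for all sufficiently small $y$ exactly when $Ew_{11}^4<\infty$ and $d>0$. The condition $d>0$ holds for every law with an absolutely continuous part, and for some singular laws such as Cantor's. With the fourth moment alone we obtain the error $Ce^{-c/y}$ for $y\le 1$. The theorems are stated in Section 5.

The main step is to show that a slightly noisy copy of $S_n$ gives no useful estimate of the individual data, even when $o(n)$ rows are disclosed. The Wishart matrix is then built row by row.

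## 2. PRELIMINARIES

We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms, and $\mu$ for the entry law. Differential entropy, mutual information and relative entropy are denoted by $h$, $I$ and $\mathrm{KL}$; their conditional versions are averaged. Put $\mathrm{mmse}(U|V)=E|U-E[U|V]|^2$. The letters $g,z$ denote standard normal vectors, independent of everything else unless they are constructed explicitly. "W.h.p." means with probability tending to one. Probability spaces are enlarged when necessary.

We use the following published results.

**(P1)** If $Ew_{11}^4<\infty$, then $\|S_n\|\to(1+\sqrt y)^2$ a.s. (Yin, Bai and Krishnaiah, 1984). If also $y<1$, the least eigenvalue tends to $(1-\sqrt y)^2$ a.s. (Bai and Yin, 1993). If $Ew_{11}^4=\infty$, then $\limsup\|S_n\|=\infty$ a.s. (Bai, Silverstein and Yin, 1988).

**(P2)** If the laws of $U$ and $V$ both have $N(0,\varepsilon^2\mathrm{Id})$ as a convolution factor, then for every coupling (Polyanskiy and Wu, 2016)
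$$|h(U)-h(V)|\le C\varepsilon^{-2}(E|U|^2+E|V|^2)^{1/2}(E|U-V|^2)^{1/2}.$$

**(P3)** If $\zeta=\sqrt s\,U+g$, the formula of Guo, Shamai and Verdú (2005) gives
$$\tfrac s2\,\mathrm{mmse}(U|V,\zeta)\le I(U;\zeta|V)\le\tfrac s2\,\mathrm{mmse}(U|V).$$

**(P4)** Every $U$ can be coupled with a standard normal $g$ so that $E|U-g|^2\le2\,\mathrm{KL}(U\|g)$ (Talagrand, 1996).

**(P5)** If $P(\mathcal A)\le Q(\mathcal A^\delta)+\alpha$ for all closed $\mathcal A$, where $\mathcal A^\delta$ is the closed $\delta$-neighbourhood, then $P$ and $Q$ can be coupled within distance $\delta$ with probability at least $1-\alpha$ (Strassen, 1965).

Call a standardized law *regular* if it is the law of $T(g)$ with $T$ smooth, strictly increasing and Lipschitz. Such laws have three properties.

**(R1)** Gaussian concentration applies to vectors with iid regular entries, to which normal entries may be added. Thus a set of probability $e^{-o(n)}$ has a neighbourhood of radius $o(\sqrt n)$ whose probability tends to one. Its neighbourhood of radius $\delta\sqrt n$ has exponentially small complement.

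**(R2)** For a Brownian motion $\beta$, we have $T(\beta_1)=\int_0^1\sigma_s\,d\beta_s$, where $\sigma_s=E[T'(\beta_1)|\beta_s]$ is bounded.

**(R3)** There is a bounded $\tau$ with $E[wf(w)]=E[\tau(w)f'(w)]$ for $w\sim\mu$. Indeed, take $\tau(w)=E[T'(\beta_1)\int_0^1\sigma_s\,ds\mid T(\beta_1)=w]$. In particular $E\tau(w)=1$.

**Lemma 2.1 (Regularization Lemma).** Let $Ew_{11}^4<\infty$ and $\delta>0$. There is an iid regular array $(\tilde w_{ij})$ such that

(a) $E(w_{11}-\tilde w_{11})^4\le\delta^4$;

(b) $\limsup\|S_n-\tilde S_n\|\le2(1+\sqrt y)^2\delta$ a.s.;

(c) $H(\lfloor R\tilde w_{11}\rfloor)\ge H(\lfloor Rw_{11}\rfloor)-C$ for $R\le4/\delta$, with $C$ absolute.

*Proof.* Write $w_{ij}=T_0(g_{ij})$ with $T_0$ nondecreasing. Approximate $T_0$ in $L^4$ and standardize. Part (b) follows from (P1), applied to both arrays and to their difference. For (c), the integer $\lfloor Rw_{11}\rfloor-\lfloor R\tilde w_{11}\rfloor$ has second moment at most $25$, and so has bounded entropy. ∎

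For densities put $\mathrm{Hel}(q,q')=\int(\sqrt q-\sqrt{q'})^2$. This quantity is convex, subadditive over products, and at most $\mathrm{KL}$. It does not increase under convolution.

**Lemma 2.2.** Let $w,w'$ be independent with law $\mu$, and let $U$ have density $q_a$ given $w=a$. Then
$$E\,\mathrm{Hel}(q_w,q_{w'})\le4I(w;U),\qquad E(E[w|U])^2\le4E[w^2\,\mathrm{Hel}(q_w,q_{w'})].$$

*Proof.* Put $\bar q=Eq_w$. The first bound follows from the triangle inequality through $\bar q$. Since $Ew=0$, the Cauchy–Schwarz inequality gives, pointwise,
$$(E\,wq_w)^2=(E\,w(q_w-\bar q))^2\le4\bar q\,E\,w^2(\sqrt{q_w}-\sqrt{\bar q})^2.$$
Divide by $\bar q$, integrate, and use convexity. ∎

**Lemma 2.3.** Let the density $q$ have a convolution factor $N(0,\Lambda)$ with $\Lambda\succeq\varepsilon^2\mathrm{Id}$. Let $\xi$ have as its density the squared modulus of the unitary Fourier transform of $\sqrt q$. Then
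$$\mathrm{Hel}(q,q(\cdot-x))=2E(1-\cos x\cdot\xi),\qquad E\xi\xi^T\preceq\tfrac14\Lambda^{-1},\qquad E(x\cdot\xi)^4\le C\varepsilon^{-4}|x|^4.$$

*Proof.* The identity is Plancherel's theorem. By the same theorem, $4E\xi\xi^T$ is the Fisher information matrix of $q$, which is at most that of $N(0,\Lambda)$. For a unit vector $x$,
$$E(x\cdot\xi)^4=\int(\partial_x^2\sqrt q)^2\le\int\{(\partial_x^2q/q)^2+(\partial_xq/q)^4\}\,q.$$
The two ratios are conditional expectations of $\varepsilon^{-2}((x\cdot z)^2-1)$ and $-\varepsilon^{-1}x\cdot z$. Jensen's inequality finishes the proof. ∎

**Lemma 2.4 (Blowing-up Lemma).** Let $\mu$ be regular and $y\le1/2$. Suppose some coupling has $P(\|S_n-S_n^*\|\le\delta)\ge e^{-o(n)}$. Then for large $n$ another coupling has $P(\|S_n-S_n^*\|>3\delta)\le n^{-2}$.

*Proof.* Outside an exponentially small event, both data matrices have norm at most $2\sqrt n$. On that set the map $W\mapsto WW^T/n$ is $4n^{-1/2}$-Lipschitz. Suppose $P(S_n\in\mathcal A)\ge n^{-2}$. By (R1), $P(S_n\notin\mathcal A^\delta)$ is exponentially small. Hence $P(S_n^*\in\mathcal A^{2\delta})\ge e^{-o(n)}$. By (R1) again, $P(S_n^*\notin\mathcal A^{3\delta})$ is exponentially small. Now apply (P5). ∎

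**Remark 1.** In Sections 3 and 4, $\mu$ is regular with fourth moment at most $b$. We fix $0<\varepsilon\le1/100$ and $y\le c_0\le1/100$, and assume one of the following:

(A) $y\log(2/\varepsilon)\le c_0$;

(B) $H(\lfloor Rw_{11}\rfloor)\ge d_0\log R$ for $R_0\le R\le4\varepsilon^{-2}$, where $d_0>0$.

The constants $C,c$, and the sufficiently small $c_0$, depend only on $b$ and, in case (B), on $d_0,R_0$. The symbols $O$ and $o$ may also depend on $\mu,\varepsilon,y$. The factors $2$ and $4$ allow Lemmas 3.1–4.3 to be used with $\varepsilon/2$ as well.

We take $k\le yn$ with $\liminf k/n>0$. Let $A$ be a $k\times n$ matrix with iid entries of law $\mu$, rows $A_i$ and columns $a_j$. Put $X=A/\sqrt n$, with columns $x_j$. By (P1) and (R1), the spectrum of $XX^T$ lies in $[3/4,5/4]$ outside an exponentially small event, and $\|X\|$ has bounded moments. A further independent row is denoted by $w=(w_1,\dots,w_n)$. A subscript $J$ restricts to the columns in $J$.

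## 3. SOME RESULTS ON CHARACTERISTIC FUNCTIONS

Put $R_*=\varepsilon^{-2}$ and $\psi(s)=(1-|\hat\mu(s)|^2)^{1/2}$. Since $\psi(s)^2=\frac12E|1-e^{is(w_1-w_2)}|^2$, the function $\psi$ is even, subadditive and 1-Lipschitz.

As in Rudelson and Vershynin (2008), we separate the sparse part of a vector. For $u\in\mathbb R^k$, let $u^\circ$ be $u$ with its $\lfloor\sqrt n\rfloor$ largest coordinates in modulus replaced by zero. Put $D(u)=|u^\circ|$. This is the distance from $u$ to the $\sqrt n$-sparse vectors.

The sparse vectors of norm at most $R_*$ have a $1/n$-net of size $e^{o(n)}$. So for fixed $0<\rho\le T$, any subset of $\{|u|\le R_*,\ D(u)\le T\}$ has a $\rho$-net of size at most
$$e^{o(n)}(CT/\rho)^k.\tag{3.1}$$
Uniformly in $|u|\le R_*$, the variable $a_1\cdot u^\circ$ is asymptotically $N(0,D(u)^2)$, by Lindeberg's theorem. It is independent of $a_1\cdot(u-u^\circ)$.

**Lemma 3.1.** Assume (B). There are constants $\theta\in(0,1)$ and $R_1\ge3$ such that, for each $R\in[R_1,R_*]$, there is a probability law $\mu_R$ with $\theta\mu_R\le\mu$ and the following property. Let $K$ be a fixed set of at least $\theta n/8$ columns. Then, on $\{\|X\|\le2\}$ and outside an event of probability $e^{-n}$,
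$$\#\{j\in K:|\hat\mu_R(a_j\cdot u)|\le R^{-\theta/5}\}\ge|K|/4\quad\text{whenever }|u|\le R_*,\ R\le D(u)\le3R^2.\tag{3.2}$$

*Proof.* Let $\pi$ be the mass function of $\lfloor Rw_1\rfloor$, and put $V=-\log\pi(\lfloor Rw_1\rfloor)$. Then $EV\ge d_0\log R$. Let $\pi_0(l)\propto(1+|l|/R)^{-2}$ be another mass function. Since $\pi\{\pi\le e^{-s}\pi_0\}\le e^{-s}$, we have $EV^2\le C\log^2R$.

By the Paley–Zygmund inequality, the cells $[l/R,(l+1)/R)$ of mass at most $R^{-d_0/2}$ have total mass at least a constant. Let $\mu_R$ be $\mu$ conditioned on these cells. For small $\theta$ and large $R_1$, we have $\theta\mu_R\le\mu$, and every cell has $\mu_R$-mass at most $R^{-\theta}$. For $D(u)\ge R$ it follows that
$$E|\hat\mu_R(a_1\cdot u)|^2\le\iint e^{-D(u)^2(s-s')^2/2}\mu_R(ds)\mu_R(ds')+o(1)\le CR^{-\theta}.$$

For fixed $u$, the probability that $|\hat\mu_R(a_j\cdot u)|>R^{-\theta/4}$ for half of the $j\in K$ is therefore at most $(CR^{-\theta/4})^{|K|}$. Take a union bound over a $1/R$-net, using (3.1). The total is at most $e^{-n}$ if $R_1$ is large and $c_0$ is small.

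Moving $u$ by $1/R$ changes all but $|K|/4$ of the numbers $a_j\cdot u$ by at most $C/R$. Since $\hat\mu_R$ is $\theta^{-1}$-Lipschitz, (3.2) follows. ∎

Put $R_{i+1}=R_i^2$. In the next two lemmas, $J$ is a fixed set of at least $n/4$ columns.

**Lemma 3.2.** Under (A) or (B), w.h.p. all $|u|\le R_*$ satisfy
$$\sum_{j\in J}\psi(a_j\cdot u)^2\ge cn\min\{D(u)^2,1\}-o(n).$$

*Proof.* It suffices to treat $D=D(u)\ge\delta$ for each fixed $\delta>0$, with $c$ independent of $\delta$. Let $a'$ be $a_1$ resampled on the support of $u^\circ$. Then
$$\psi(a_1\cdot u)+\psi(a'\cdot u)\ge\psi((a_1-a')\cdot u^\circ).$$
The right side is asymptotically distributed as $\psi(\sqrt2Dg)$. This variable has fourth moment at most $C\min(D^4,1)$. Its second moment is
$$1-Ee^{-D^2(w_1-w_2)^2}\ge c\min(D^2,1),$$
because $P(|w_1-w_2|\ge1)\ge c$. Hence $P(\psi(a_1\cdot u)\ge c\min(D,1))\ge c$, and the assertion for a fixed $u$ fails with probability at most $e^{-cn}$.

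When $\|X\|\le2$, the square root of the sum is $2\sqrt n$-Lipschitz in $u$. On each shell $T\le D\le2T$, use (3.1) with $\rho=c\min(T,1)$. For small $c_0$ this proves the assertion for all $D\le R_*$ under (A), and for $D\le R_1$ under (B). For the remaining range, apply (3.2) with $K=J$ and $R=R_i$,and use $|\hat\mu|\le1-\theta+\theta|\hat\mu_R|$. ∎

Let $P_F$ be the orthogonal projection onto a subspace $F$. Entropies of projected vectors are computed in $F$.

**Lemma 3.3.** Under (B), w.h.p. the matrix $X$ has the following property. For every subspace $F\subset\mathbb R^k$, with $X$ held fixed,
$$h(P_F(X_Jw_J+\varepsilon z))\ge-C\dim F-o(n).$$

*Proof.* Put $r=\dim F$. Let $q$ be the density of the vector, and let $Q(u)$ be its characteristic function at $\sqrt n\,u$, for $u\in F$. Any $L^1$ function with transform $Q'$ in this scaling is bounded by $n^{r/2}\int|Q'|$.

For $R=R_i\le R_*$, generate each $w_j$ from $\mu_R$ with probability $\theta$, and from the residual law otherwise. Let $K\subset J$ be the set of indices of the first kind. Lemma 3.1 and Markov's inequality show that, w.h.p. in $X$, both $|K|\ge\theta n/8$ and (3.2) hold with conditional probability $1-e^{-cn}$. Fix such an $X$, satisfying Lemma 3.2 as well. For each of the finitely many $i$ we then have $q=q_i'+q_i''$, where
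$$\int q_i''\le e^{-cn},\qquad|Q_i'(u)|\le R_i^{-cn}\quad\text{for }|u|\le R_*,\ R_i\le D(u)\le3R_i^2.$$
Both $|Q|$ and $|Q_i'|$ are at most $e^{-\varepsilon^2n|u|^2/2}$. Hence the region $|u|>R_*$ contributes at most $1$ to each bound below.

Let $U_i=\{u\in F:|u|\le R_*,\ D(u)\le R_i\}$, and let $B_i$ be the ball of radius $R_i$ in $F$. Put
$$\chi_i=1_{U_i+B_i}*1_{B_i}/\mathrm{vol}\,B_i.$$
Then $0\le\chi_i\le1$, with $\chi_i=1$ on $U_i$ and $\chi_i=0$ where $D>3R_i$. The set $U_i+B_i$ is covered by $e^{o(n)}$ balls of radius $3R_i$. By Plancherel's theorem and Cauchy–Schwarz, the convolution kernel with transform $\chi_i$ has $L^1$ norm at most $3^{r/2}e^{o(n)}$.

Let $i_*$ be the first index with $R_{i_*}>R_*$. Write $q=q'+q''$, where
$$Q'=Q\chi_1+\sum_{i<i_*}Q_i'(\chi_{i+1}-\chi_i)+Q(1-\chi_{i_*}),\qquad Q''=\sum_{i<i_*}Q_i''(\chi_{i+1}-\chi_i).$$
Since $r\le c_0n$, we have $\int|q''|\to0$.

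For $D\le3R_1$ and $|u|\le R_*$, Lemma 3.2 gives $|Q|\le e^{-cnD^2+o(n)}$. Summing Gaussian integrals over the $1/n$-net of sparse vectors yields $n^{r/2}\int|Q|\chi_1\le e^{Cr+o(n)}$. The $i$th term of the sum contributes at most
$$1+R_i^{-cn}(CR_i^2\sqrt{n/r})^re^{o(n)},$$
which is at most $2$ for small $c_0$. The last term vanishes on $|u|\le R_*$.

Thus $|q'|\le e^{Cr+o(n)}$. On the set where $q$ exceeds twice this bound we have $q\le2|q''|$, so that set has probability $o(1)$. Since $q\le\varepsilon^{-r}$ everywhere, $\int q\log q\le Cr+o(n)$. ∎

## 4. SOME RESULTS ON CONDITIONAL DISTRIBUTIONS

Let $Y=Y^{(k)}$ consist of the noisy inner products
$$Y_{il}=A_i\cdot A_l/\sqrt n+\varepsilon z_{il},\qquad i<l\le k.$$
Adding the row $w$ appends to $Y$ the vector
$$t=Xw+\varepsilon z.$$
Call the pair $(w,t)$ a *probe*. Let $\mathcal G_{k,\ell}$ be generated by $Y$ and by $\ell$ probes made with further independent rows and noises. Define
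$$m(k,\ell)=E\big(E[A_{11}|\mathcal G_{k,\ell}]\big)^2\in[0,1].$$
This function is nondecreasing in both arguments. Disclosing a row of $A$ turns that row into a probe for the others.

Fix any integer sequence with $\log n\ll\ell_0=o(n)$. For a given $\ell$, write $\mathcal G=\mathcal G_{k,\ell}$ and $\mathcal G'=\sigma(\mathcal G,w,t)$, and put
$$\bar X=E[X|\mathcal G],\quad\bar X'=E[X|\mathcal G'],\quad\tilde X=X-\bar X,\quad\Sigma=E[\tilde X\tilde X^T|\mathcal G],\quad\Lambda=\Sigma+\varepsilon^2\mathrm{Id}.$$
The columns of $\bar X,\bar X',\tilde X$ are $\bar x_j,\bar x_j',\tilde x_j$.

The next lemma adapts the pinning argument of Montanari (2008). A related use of von Neumann entropy appears in Brandão and Harrow (2013).

**Lemma 4.1 (Pinning Lemma).** There is $\ell\in[\ell_0,2\ell_0]$ such that
$$E\|\bar X'-\bar X\|_2^2=o(n),\qquad E\|\Xi\|_2=o(\sqrt n),$$
where $\Xi=\sum_j\tau(w_j)E[\tilde x_j\tilde x_j^T|\mathcal G']-\Sigma$.

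*Proof.* Put $\rho_\ell=E[x_1x_1^T/|x_1|^2\mid\mathcal G_{k,\ell}]$. The number $E\,\mathrm{tr}\,\rho_\ell\log\rho_\ell$ lies in $[-\log k,0]$. By the martingale property and the quantum Pinsker inequality, its increment in $\ell$ is at least $\frac12E\|\rho_{\ell+1}-\rho_\ell\|_1^2$.

Choose $\ell$ so that this increment and $m(k,\ell+1)-m(k,\ell)$ both tend to zero. The first assertion follows at once. Put $C_j=E[\tilde x_j\tilde x_j^T|\mathcal G]$, and define $C_j'$ likewise with $\mathcal G'$. Since $|x_j|^2-k/n\to0$ in $L^1$, we also obtain $E\|C_j'-C_j\|_1\to0$.

Conditioning on row $k$ gives
$$E|\mathrm{Cov}(A_{1j},A_{kj}|\mathcal G)|\le(m(k-1,\ell+1)-m(k,\ell))^{1/2}\to0.$$
All moments of the entries are finite, so $E\|C_j\|_2^2\to0$. Now write
$$\Xi=\sum_j\tau(w_j)(C_j'-C_j)+\sum_j(\tau(w_j)-1)C_j.$$
The first sum has expected trace norm $o(n)$ and expected operator norm $O(1)$. Its expected Frobenius norm is therefore $o(\sqrt n)$. Since $w$ is independent of $\mathcal G$, the second sum has expected squared Frobenius norm $O(nE\|C_1\|_2^2)=o(n)$. ∎

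Fix this $\ell$, and put $t^\circ=\bar Xw+\Lambda^{1/2}g$.

**Lemma 4.2 (Linearization Lemma).** Conditionally on $\mathcal G$, the laws of $(t,w)$ and $(t^\circ,w)$ can be coupled so that the overall mean squared distance is $o(n)$.

*Proof.* Let $\Phi_0$ be a 1-Lipschitz function of $(t,w)$, possibly depending on $\mathcal G$. Let $\Phi$ be its convolution with $N(0,\kappa^2\mathrm{Id})$. Then $|\Phi-\Phi_0|\le\kappa\sqrt{2n}$. Bessel's inequality, applied to $\nabla^2\Phi=\kappa^{-1}E[\nabla\Phi_0(\cdot+\kappa g)g^T]$, gives $\|\nabla^2\Phi\|_2\le1/\kappa$.

Interpolate by
$$t_s=\bar Xw+\sqrt s(\tilde Xw+\varepsilon z)+\sqrt{1-s}\,\Lambda^{1/2}g.$$
By (R3), with derivatives evaluated at $(t_s,w)$,
$$E\,w_j\tilde x_j\cdot\nabla_t\Phi=E\,\tau(w_j)\tilde x_j^T\{\nabla_t^2\Phi\,(\bar x_j+\sqrt s\,\tilde x_j)+\nabla_t\partial_{w_j}\Phi\}.$$
The pair $(t_s,w)$ is determined by $\mathcal G'$ and $g$. Integrating by parts in $z$ and $g$, and then conditioning on $(\mathcal G',g)$, we get
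$$\frac{d}{ds}E\Phi=\frac12E\langle\nabla_t^2\Phi,\Xi\rangle+\frac1{2\sqrt s}E\big\langle(\bar X'-\bar X)\,\mathrm{diag}(\tau(w_j)),\ \nabla_t^2\Phi\,\bar X+\nabla_t\nabla_w\Phi\big\rangle.$$
By Lemma 4.1, its integral over $[0,1]$ is $o(\sqrt n)/\kappa$. As $\kappa$ is arbitrary, Kantorovich duality gives a coupling with mean distance $o(\sqrt n)$. The distance has fourth moment $O(n^2)$, so Hölder's inequality gives the result. ∎

Put $\Omega=E[XX^T|\mathcal G]+\varepsilon^2\mathrm{Id}=\Lambda+\bar X\bar X^T$.

**Lemma 4.3.** Under (A) or (B), $m(k,\ell')\to0$ for every $\ell'=o(n)$. Moreover,
$$E\,\mathrm{KL}\big(\mathrm{law}(t|\mathcal G)\,\|\,N(0,\Omega)\big)=o(n).\tag{4.1}$$

*Proof.* Write $m=m(k,\ell)$ and $M=E\|\bar X\|_2^2=km$. Since $\ell_0$ is arbitrary, the first assertion will follow from $m\to0$. Split the columns into three nearly equal sets $J_1,J_2,J_3$, and put
$$N=\bar X_{J_2}w_{J_2}+N_3,\qquad N_3=\bar X_{J_3}w_{J_3}+\Lambda^{1/2}g.$$

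*Step 1. Passage to the linear model.* Fix $s>0$ and let $\zeta=\sqrt s\,w_{J_1}+g'$. The field $\mathcal G_{k+1,\ell}$ is generated by $\mathcal G$, $t$, and the noisy inner products of $w$ with the $\ell$ probe rows. These last variables carry information $O(\ell)$ about $w$. By (P3),
$$\tfrac s2|J_1|(1-m(k+1,\ell))\ge I(w_{J_1};\zeta|\mathcal G,t)-o(n).$$
The information on the right equals $h(\zeta,t|\mathcal G)-h(t|\mathcal G)-h(g')$. By Lemma 4.2 and (P2), it changes by $o(n)$ when $t$ is replaced by $t^\circ$. The other half of (P3) now gives
$$m\le m(k+1,\ell)\le\frac1{|J_1|}\sum_{j\in J_1}E\big(E[w_j|\mathcal G,t^\circ,\zeta]\big)^2+o(1).$$

*Step 2. A single coordinate.* Given $\mathcal G$, let $\xi$ be the vector of Lemma 2.3 for the density of $N$, taken conditionally independent of $X$. To bound the $j$th term above, disclose the other coordinates of $w_{J_1}$. The remaining observations are $\zeta_j$ and $w_j\bar x_j+N$. For two values of $w_j$ that differ by $a$, their laws satisfy
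$$\mathrm{Hel}\le C(1+a^2)\big(s+E[\min\{(\bar x_j\cdot\xi)^2,1\}|\mathcal G]\big).$$
Lemma 2.2 and the fourth moment bound give
$$m\le Cs+\frac CnE\sum_j\min\{(\bar x_j\cdot\xi)^2,1\}+o(1).\tag{4.2}$$

*Step 3. The sum in (4.2).* Let $F$ be spanned by the eigenvectors of $\Lambda$ with eigenvalues below $1/4$. Put $r=E\dim F$. When $E[XX^T|\mathcal G]\succeq\frac12\mathrm{Id}$, every unit $v\in F$ has $|\bar X^Tv|^2\ge1/4$. This holds w.h.p., so
$$r\le4M+o(n).\tag{4.3}$$
Write $\xi=\xi_1+\xi_2$ with $\xi_1=P_F\xi$. Lemma 2.3 gives
$$E|\bar X^T\xi_2|^2\le M,\qquad E|\tilde X^T\xi_1|^2\le r,\qquad E|\xi_1|^2\le\varepsilon^{-2}r.\tag{4.4}$$
Its fourth moment bound gives
$$E(|\xi_1|^2-D(\xi_1)^2)\le n^{1/4}\Big(E\sum_i\xi_{1i}^4\Big)^{1/2}=o(n).$$

Put $I_0=I(w_{J_2};N|\mathcal G)$. For $j\in J_2$, shift the law of $N$ by $\bar x_j$ times each of two independent $\mu$-variables. The mean value of $\mathrm{Hel}$ between the two shifts is $2E\psi(\bar x_j\cdot\xi)^2$. It can only increase when the summand $w_j\bar x_j$ is removed from $N$. By Lemma 2.2 it is thus at most $4I(w_j;N|\mathcal G)$. The $w_j$ are independent, so
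$$E\sum_{j\in J_2}\psi(\bar x_j\cdot\xi)^2\le2I_0.\tag{4.5}$$

Apply Lemma 3.2 to $u=\xi_1/\sqrt n$. The event $|u|>R_*$ has probability at most $r/n$, by (4.4). Also
$$\psi(x_j\cdot\xi_1)\le\psi(\bar x_j\cdot\xi)+|\bar x_j\cdot\xi_2|+|\tilde x_j\cdot\xi_1|.$$
With (4.3)–(4.5), this yields $E\min\{|\xi_1|^2,n\}\le C(I_0+M)+o(n)$.

When $\|\bar X\|\le2$, the sum in (4.2) is at most $2|\bar X^T\xi_2|^2+8\min\{|\xi_1|^2,n\}$. Hence
$$m\le Cs+C(I_0+M)/n+o(1).\tag{4.6}$$

*Step 4. The information $I_0$.* We have $I_0=h(N|\mathcal G)-h(N_3|\mathcal G)$. The components of $\Lambda^{1/2}g$ in $F$ and $F^\perp$ are conditionally independent. Let $h_\perp$ be the conditional entropy of the second one. The normal upper bound for entropy gives
$$h(N|\mathcal G)\le h_\perp+C(r+M).$$
Conditioning the $F^\perp$ component on $w$ gives $h(N_3|\mathcal G)\ge h_\perp+h(P_FN_3|\mathcal G)$. Thus
$$I_0\le C(r+M)-h(P_FN_3|\mathcal G).\tag{4.7}$$

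In case (A) we use $h(P_FN_3|\mathcal G)\ge r\log\varepsilon$.

In case (B), let $\zeta'=w_{J_1\cup J_2}+\varepsilon g''$. Lemma 4.2, (P2) and Lemma 3.3 give
$$h(P_Ft^\circ|\mathcal G,\zeta')\ge h(P_Ft|\mathcal G,\zeta')-o(n)\ge h(P_Ft|\mathcal G,X,w_{J_1\cup J_2})-o(n)\ge-Cr-o(n).$$
The left side exceeds $h(P_FN_3|\mathcal G)$ by $I(w_{J_1\cup J_2};P_Ft^\circ|\mathcal G,\zeta')$. Given $\zeta'$, these coordinates of $w$ are independent, with mean conditional variance at most $\varepsilon^2$. The normal noise in $t^\circ$ has covariance at least $\varepsilon^2\mathrm{Id}$. This information is therefore at most $M/2$.

Combining (4.3), (4.6), (4.7) and $M\le ynm$, we obtain
$$m\le Cs+Cy\lambda m+o(1),$$
where $\lambda=\log(1/\varepsilon)$ under (A) and $\lambda=1$ under (B). For small $c_0$ we have $Cy\lambda\le1/2$. Since $s$ is arbitrary, $m\to0$.

Finally, given $\mathcal G$, the vector $t$ has mean zero and covariance $\Omega$. Also
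$$h(t|\mathcal G)\ge h(t^\circ|\mathcal G)-o(n)\ge h(\Lambda^{1/2}g|\mathcal G)-o(n).$$
So the left side of (4.1) is at most $\frac12E\log\det(\Omega\Lambda^{-1})+o(n)\le M/(2\varepsilon^2)+o(n)=o(n)$. ∎

The estimate (4.1) does not exclude errors of low rank. The next two lemmas are used to remove them. In both, $F\subset\mathbb R^k$ is a subspace of dimension at most $r_n=o(n)$. It is determined by $Y$ and by an independent auxiliary variable $U$.

**Lemma 4.4 (Delocalization Lemma).** If $s_n=o(n)$, then $\max_{|J|\le s_n}\|P_FX_J\|\to0$ in probability.

*Proof.* Suppose this fails along a subsequence. Take nets of size $e^{o(n)}$ for the unit sphere of $F$ and for the $s_n$-sparse unit vectors, and freeze $U$. We obtain $\delta>0$, a fixed $s_n$-sparse unit vector $\omega$, and a function $v(Y)$ with $|v|\le1$, such that
$$P(v(Y)\cdot A\omega\ge\delta\sqrt n)\ge e^{-o(n)}.\tag{4.8}$$

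Write $Y=Y^-+Z'$, where $Y^-$ has noise level $\varepsilon/2$ and $Z'$ is independent normal noise. Consider the pairs formed by $A$ and the noise in $Y^-$. On a set of such pairs of probability $e^{-o(n)}$, we have $\|X\|\le2$, and the event in (4.8) has conditional probability $e^{-o(n)}$. By (R1), w.h.p. the actual pair is within $o(\sqrt n)$ of this set.

Such a displacement changes $A\omega$ and $Y^-$ by $o(\sqrt n)$ in Euclidean norm. By Cauchy–Schwarz, a shift of that size turns a normal probability $\pi$ into at least $\pi^2e^{-o(n)}$. Hence w.h.p.
$$P\big(v(Y^-+Z')\cdot A\omega\ge\delta\sqrt n/2\ \big|\ A,Y^-\big)\ge e^{-o(n)}.$$
Resampling $Z'$ produces from $Y^-$ a list $v_1,\dots,v_K$ with $K=e^{o(n)}$, which w.h.p. contains such a vector. Include $0$ in the list. Put $f=A\omega$, and let $\nu$ be an index maximizing $v_\nu\cdot f$. Then $E\,v_\nu\cdot f\ge\delta\sqrt n/3$.

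Order the rows at random as $i_1,i_2,\dots$. Let $\mathcal H_s$ be generated by $Y^-$, the list, the ordering, and $f_{i_1},\dots,f_{i_{s-1}}$. Choose $\ell'=o(n)$ with $\ell'\gg\log K$. By the chain rule, some $s\le\ell'$ satisfies
$$I(\nu;f_{i_s}|\mathcal H_s)\le(\log K)/\ell'\to0.$$

The variable $u=\sqrt k\,v_{\nu,i_s}$ satisfies $Eu^2\le1$ and $E\,uf_{i_s}\ge\delta/3$. By Pinsker's inequality, $\nu$ and $f_{i_s}$ are conditionally independent up to $o(1)$ in total variation. Since $Ef_{i_s}^4=O(1)$, the product $uf_{i_s}$ is bounded in $L^{4/3}$ under both laws. Therefore
$$\delta^2/9\le E(E[f_{i_s}|\mathcal H_s])^2+o(1)\le E(\bar A_1\cdot\omega)^2+o(1),$$
where $\bar A_1=E[A_1|\mathcal G_{k,\ell'}]$ is formed at noise level $\varepsilon/2$.

The coordinates of $\bar A_1$ are exchangeable. By Lemma 4.3 they have second moment $o(1)$. Since $0\le E(\sum_j\bar A_{1j})^2\le n$, their mixed second moments are at most $1/(n-1)$ in modulus. So $E(\bar A_1\cdot\omega)^2\le o(1)+s_n/(n-1)\to0$, a contradiction. ∎

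Let $\hat S_k$ be the symmetric matrix with unit diagonal and off-diagonal entries $Y_{il}/\sqrt n$. The standard norm bound for a normal matrix and concentration of the row lengths give $E(\|\hat S_k-XX^T\|-\varepsilon/2)_+\to0$. By Jensen's inequality, w.h.p.
$$\|\hat S_k-\Omega\|\le\varepsilon,\qquad\tfrac23\mathrm{Id}\preceq\hat S_k\preceq\tfrac43\mathrm{Id}.\tag{4.9}$$
In particular $\|XX^T-\Omega\|\le2\varepsilon$ w.h.p.

Call a random vector $e$ *small* given a $\sigma$-field if its conditional expectation of $\exp(v\cdot e)$ is at most $\exp(C\varepsilon^2|v|^2)$ for all $v$. The next proof uses a martingale embedding, as in Eldan, Mikulincer and Zhai (2020).

**Lemma 4.5.** Let $B$ be a matrix determined by $(\mathcal G,U)$, with rows in $F$, such that $\|B\|\le2$ and $B\Omega B^T=\mathrm{Id}$. One can construct $g_1$ and $e$ such that, given $(\mathcal G,U)$, the vector $g_1$ is standard normal and $e$ is small, and such that $Bt=g_1+e$ w.h.p.

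*Proof.* Condition on $X,\mathcal G,U$. Represent the $w_j$ by (R2), with independent integrands $\sigma_{j,s}$. Put $\bar\sigma_s=(E\sigma_{j,s}^2)^{1/2}$. For a standard Brownian motion $\beta$,
$$BXw=\int_0^1V_s^{1/2}d\beta_s,\qquad V_s=BX\,\mathrm{diag}(\sigma_{j,s}^2)\,X^TB^T.$$
Set $g_1=\int_0^1\bar\sigma_s\,d\beta_s$.

Choose $s_n=o(n)$ with $s_n\gg r_n+1$. For fixed $s$ and unit $v\in F$, consider
$$\sum_j(\sigma_{j,s}^2-\bar\sigma_s^2)(x_j\cdot v)^2.$$
By Lemma 4.4, the $s_n$ largest weights $(x_j\cdot v)^2$ have sum $o(1)$, uniformly in $v$. The other weights are at most $4/s_n$. By Hoeffding's inequality, their contribution exceeds $\delta$ in modulus with probability at most $2\exp(-\delta^2s_n/O(1))$.

A net of size $9^{r_n}$ now gives $\|V_s-\bar\sigma_s^2BXX^TB^T\|\to0$ in probability. Also $\|BXX^TB^T-\mathrm{Id}\|\le8\varepsilon$ w.h.p. By bounded convergence in $s$,
$$\int_0^1\|V_s^{1/2}-\bar\sigma_s\mathrm{Id}\|^2ds<C\varepsilon^2\quad\text{w.h.p.}$$
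Stop the martingale $\int(V_s^{1/2}-\bar\sigma_s\mathrm{Id})\,d\beta_s$ if this integral reaches $C\varepsilon^2$. Let $e$ be the stopped value plus $\varepsilon Bz$. ∎

## 5. WISHART APPROXIMATION OF THE SAMPLE COVARIANCE MATRIX

In the three theorems, the $w_{ij}$ are iid with mean zero and variance one. Regularity is not assumed.

**Theorem 5.1.** The following statements are equivalent.

(a) $Ew_{11}^4<\infty$ and $d>0$.

(b) There is $y_0>0$ such that, whenever $p/n\to y\in(0,y_0]$, there exist Wishart matrices $S_n^*$ with $\|S_n-S_n^*\|\to0$ a.s.

(c) Such matrices exist for at least one sequence with $p/n\to y\in(0,\infty)$.

**Theorem 5.2.** Let $Ew_{11}^4\le b$ and $p/n\to y\in(0,1]$. There exist Wishart matrices $S_n^*$ with
$$\limsup_{n\to\infty}\|S_n-S_n^*\|\le Ce^{-c/y}\quad\text{a.s.},$$
where $C,c>0$ depend only on $b$.

**Theorem 5.3.** Let $p/n\to y\in(0,\infty)$. In each of the following cases there is $\delta>0$ such that $P(\|S_n-S_n^*\|\le\delta)\to0$ for every coupling with Wishart matrices.

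(a) $2d<y\le1/4$.

(b) The law $\mu$ is discrete with entropy $H_0<\infty$, and $y\le1/4$. Here one may take $\delta=\sqrt y\,e^{-2H_0/y}/31$.

(c) The law $\mu$ is not normal, and $y$ exceeds a constant depending on $\mu$.

*Proof of Theorem 5.2 and of (a)⇒(b) in Theorem 5.1.* Suppose first that $\mu$ is regular and that Remark 1 applies with $3y$ in place of $y$. We work with $2p$ rows.

*Step 1. The construction.* We generate $Y^{(2p)}$ one row at a time. At stage $k$, given the history, draw a fresh copy of $X$, the probes and $(w,t)$ from their conditional law given $Y^{(k)}$. Append $t$ to $Y^{(k)}$. This gives $Y^{(2p)}$ its correct law.

Each fresh copy is conditionally independent of the history given $Y^{(k)}$. The history can therefore be treated as a function of $Y^{(k)}$ and an auxiliary variable $U$, as in Lemmas 4.4 and 4.5.

The estimates of Section 4 hold along every sequence $k$ allowed in Remark 1. They thus hold uniformly in $\delta n\le k<2p$, for each $\delta>0$. The left side of (4.1) is $O(n)$ for every $k$, so its sum over $k<2p$ is at most $\alpha_n^2n^2$ for some $\alpha_n\to0$.

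At stage $k$ we construct vectors $g^{(k)},e_k',e_k''\in\mathbb R^k$, and declare the stage good or bad. Vectors from earlier stages are padded with zeros. If (4.9) fails, draw $g^{(k)}$ independently, put both errors equal to zero, and call the stage bad.

Otherwise, let $\hat S_k=LL^T$ be the Cholesky factorization, and put
$$\Gamma=L^{-1}\Omega L^{-T},\qquad\eta=\Gamma^{-1/2}L^{-1}t.$$
Then $\|\Gamma-\mathrm{Id}\|\le2\varepsilon$. Let $\Pi$ be the sum of $e_l'e_l'^T$ over the earlier good stages. Let $F_0$ be spanned by its eigenvectors with eigenvalues above $\varepsilon^2n$. Good stages will have $|e_l'|^2\le\alpha_nn$, so $\dim F_0\le\alpha_nn/\varepsilon^2=o(n)$.

Write $\eta=\eta_1+\eta_2$, where $\eta_1$ is the projection onto $\Gamma^{1/2}F_0$. In orthonormal coordinates $\eta_1=Bt$, where $B$ satisfies the hypotheses of Lemma 4.5 with $F=L^{-T}F_0$. That lemma supplies a joint law of $(\eta_1,g_1,e)$.

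Conditionally on the history, $\mathcal G$ and $\eta_1$, use (P4) to couple $\eta_2$ with a standard normal vector $g_2$ in $(\Gamma^{1/2}F_0)^\perp$. Under the same conditioning, draw $(g_1,e)$ independently of $(\eta_2,g_2)$. Then $g^{(k)}=g_1+g_2$ is standard normal given the history and $\mathcal G$. Put
$$e_k'=\Gamma^{1/2}(\eta_2-g_2),\qquad e_k''=\Gamma^{1/2}e+(\Gamma^{1/2}-\mathrm{Id})g^{(k)}.$$
Call the stage good if $\eta_1=g_1+e$ and $|e_k'|^2\le\alpha_nn$. At a good stage,
$$L^{-1}t-g^{(k)}=e_k'+e_k''.\tag{5.1}$$

By the chain rule for relative entropy, $\sum_kE|e_k'|^2\le C\alpha_n^2n^2$. Markov's inequality, (4.9) and Lemma 4.5 then show that the expected number of bad stages is $o(n)$.

*Step 2. The accumulated error.* The vector $e_k'$ is orthogonal to $F_0$. Adding $e_k'e_k'^T$ to $\Pi$ therefore changes only its block on $F_0^\perp$, whose norm was at most $\varepsilon^2n$. By induction,
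$$\|\Pi\|\le(\varepsilon^2+\alpha_n)n$$
at all stages.

The vector $e_k''$ is small given the history. For fixed unit vectors $u,v$, the sum $\sum_ku_k\,e_k''\cdot v$ thus has tails at most $2\exp(-x^2/(C\varepsilon^2))$. A union bound over nets shows that the matrix with rows $e_k''$ has norm at most $C\varepsilon\sqrt n$ w.h.p. Hence the matrix formed by the rows (5.1) at good stages also has norm at most $C\varepsilon\sqrt n$ w.h.p.

*Step 3. The Wishart matrix.* Row $k+1$ of the Cholesky factor of $\hat S_{2p}$ is
$$n^{-1/2}\big(L^{-1}t,\ (n-|L^{-1}t|^2)^{1/2},\ 0,\dots,0\big).$$
The $g^{(k)}$ are independent and standard normal. Take independent chi variables $\chi_{n-k}$. By Bartlett's decomposition, the rows $n^{-1/2}(g^{(k)},\chi_{n-k},0,\dots,0)$, for $0\le k<2p$, form the Cholesky factor of a Wishart matrix $S^*$.

W.h.p., $\chi_{n-k}^2=n-|g^{(k)}|^2+o(n)$ for all $k$. At good stages the diagonal entries of the two factors therefore differ by at most $C\varepsilon$. Now draw the data, and hence the sample covariance matrix $S$, from their conditional law given $Y^{(2p)}$. Then $\|S-\hat S_{2p}\|\le\varepsilon$ w.h.p.

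It follows that w.h.p. there is a set $J$ of $2p-o(n)$ rows for which the principal submatrices satisfy $\|S_{JJ}-S^*_{JJ}\|\le C\varepsilon$. There are only $e^{o(n)}$ such sets, so some fixed set has this property with probability at least $e^{-o(n)}$. Restrict to $p$ of its rows. We obtain a coupling of $S_n$ and $S_n^*$ to which Lemma 2.4 applies.

For each $n$, draw $S_n^*$ given $S_n$ according to the coupling provided by that lemma. By the Borel–Cantelli lemma,
$$\limsup\|S_n-S_n^*\|\le C\varepsilon\quad\text{a.s.}\tag{5.2}$$

*Step 4. General entries.* Apply Lemma 2.1 with $\delta=\varepsilon^2$. The fourth moment of the regular law is bounded independently of $\varepsilon$, and (5.2) passes to the original array.

For Theorem 5.2, take $\varepsilon=2e^{-c_0/(3y)}$, so that (A) holds. For $y$ bounded away from zero, the assertion follows from (P1) by increasing $C$.

If $d>0$, Lemma 2.1(c) gives (B) with $d_0=d/2$ and with $R_0$ independent of $\varepsilon$. For $y\le c_0/3$, (5.2) then holds for every small $\varepsilon$. Let $S_n^{*(i)}$ achieve the bound $1/i$. Choose increasing $n_i$ with
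$$P\Big(\sup_{n\ge n_i}\|S_n-S_n^{*(i)}\|>2/i\Big)\le2^{-i}.$$
Use $S_n^{*(i)}$ for $n_i\le n<n_{i+1}$. This proves (b). ∎

*Proof of Theorem 5.3.* For (a) and (b) we compare entropies, in the spirit of the obstruction found by Barbier et al. (2025). Let $y\le1/4$. We claim that $\delta=1/R$ works whenever
$$H(\lfloor Rw_{11}\rfloor)<\frac y2\log\frac{R\sqrt y}{30}.\tag{5.3}$$

By the law of large numbers, w.h.p. $\lfloor RW_n\rfloor$ belongs to a fixed set of at most $\exp\{pn(H(\lfloor Rw_{11}\rfloor)+o(1))\}$ matrices. If $\|S_n-S_n^*\|\le1/R$ and $\|S_n^*\|\le3$, then $\|W_n\|\le2\sqrt n$. Choose a representative of norm at most $2\sqrt n$ in each rounding cell that contains one. Then $S_n^*$ lies within Frobenius distance $5\sqrt p/R$ of the sample covariance matrix of a representative.

Put $\nu=p(p-1)/2$, and restrict to the event $S_n^*\succeq\frac15\mathrm{Id}$, which holds w.h.p. Each subdiagonal row of $S_n^*$ is conditionally normal, with covariance $1/n$ times the preceding principal block. The subdiagonal entries therefore have joint density at most $(5n/2\pi)^{\nu/2}$ on this event. By the volume formula for a Euclidean ball, each of the above balls has probability at most $(30/(R\sqrt y))^\nu$ for large $n$.

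The union bound tends to zero under (5.3). In case (a), (5.3) holds for a suitable large $R$. In case (b), it holds for $R=31y^{-1/2}e^{2H_0/y}$.

For (c), choose a bounded 1-Lipschitz $\phi$ with $E\phi(g)=0$ and $E\phi(w_{11})=4a>0$. Let $\bar\phi$ denote its average over the entries of a $p\times n$ matrix. This average is $(pn)^{-1/2}$-Lipschitz in Frobenius norm. Write $S_n^*=GG^T/n$ with $G$ standard normal. For each orthogonal $n\times n$ matrix $O$,
$$P(\bar\phi(GO)>a)\le e^{-a^2pn/2}.$$
The orthogonal group has an $a/2$-net in operator norm of size $(1+4/a)^{n^2}$. For large $y$ it follows that, w.h.p., $\sup_O\bar\phi(GO)\le2a$, whereas $\bar\phi(W_n)\ge3a$. By polar decomposition and the Powers–Størmer inequality,
$$a^2pn\le\min_O\|W_n-GO\|_2^2\le n\|S_n^{1/2}-S_n^{*1/2}\|_2^2\le n\|S_n-S_n^*\|_1\le pn\|S_n-S_n^*\|.$$
So $\delta=a^2/2$ works. ∎

*Completion of the proof of Theorem 5.1.* Clearly (b) implies (c). Assume (c). Gaussian concentration and the Borel–Cantelli lemma show that $\|S_n^*\|$ is a.s. bounded, whatever the dependence between different $n$. Then $\|S_n\|$ is a.s. bounded, and (P1) gives $Ew_{11}^4<\infty$. By passing to principal submatrices we may assume $y\le1/4$. Theorem 5.3(a) then gives $d\ge y/2>0$. ∎

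**Remark 2.** The proof gives no rate of convergence in $n$. It does not identify the largest admissible $y_0$ in Theorem 5.1 or the best constant $c$ in Theorem 5.2.
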